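\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\begin{document}

\title{On the simultaneous jumps of the eigenvalues of an absolutely continuous Hermitian L\'{e}vy process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\tableofcontents

\begin{abstract}
Let $X$ be a L\'{e}vy process in the $d\times d$ Hermitian matrices such that $X(t)$ has a density for each $t>0$. A theorem of P\'{e}rez-Abreu and Rocha-Arteaga states that all the eigenvalues of $X$ jump whenever $X$ has a rank one jump for which $X(t)$ and $X(t-)$ do not commute. We give a short elementary proof, based on Fubini's theorem and on splitting a matrix into two triangular parts. Neither the rank nor the commutation hypothesis is needed: almost surely, $X(t)$ and $X(t-)$ have disjoint spectra at every jump time.
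\end{abstract}

\section{Introduction}

The study of eigenvalue processes goes back to Dyson \cite{Dy62}, who described the spectrum of a Hermitian Brownian motion as a system of repelling particles. P\'{e}rez-Abreu and Rocha-Arteaga \cite{PARA} considered Hermitian L\'{e}vy processes, whose eigenvalues may also jump. Processes of this kind with rank one jumps serve as matrix models for free L\'{e}vy processes in \cite{PPR}.

Let $X=\{X(t):t\geq0\}$ be a $d\times d$ Hermitian L\'{e}vy process which is \emph{absolutely continuous}, meaning that $X(t)$ has a Lebesgue density for each $t>0$. Let $\lambda(t)$ be the vector of its eigenvalues $\lambda_{1}(t)\geq\cdots\geq\lambda_{d}(t)$. The main result of \cite{PARA}, Theorem 12 there, concerns a time $t>0$ at which $\Delta X(t)=X(t)-X(t-)$ has rank one and $X(t)$ does not commute with $X(t-)$. It asserts that $\Delta\lambda(t)\neq0$, and that one eigenvalue jumps exactly when all the others do. Since a L\'{e}vy process almost surely has no jump at a prescribed time, we read this as an almost sure statement about all times at once.

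The argument in \cite{PARA}, the only one known to us, combines the simplicity of the spectrum of $X(t)$ with a result of Ran and Wojtylak \cite{RW} on generic rank one perturbations of a fixed matrix. It leaves a step open. The generic set of vectors in \cite{RW} may depend on the matrix, and it is not shown that the jump falls in that set; see Example \ref{ex} below.

The purpose of this note is to give a complete proof which needs neither generic perturbation theory nor simplicity of the spectrum. We hold the jump fixed and vary the matrix before the jump, which is where the hypothesis supplies a density. The problem then reduces to finding, for a given Hermitian $Y\neq0$, one matrix $N$ such that $N$ and $N+Y$ have disjoint spectra. This $N$ need not be Hermitian, so both matrices can be made triangular and their eigenvalues read from the diagonal. The argument covers jumps of every rank. It uses no stochastic calculus, L\'{e}vy measure or L\'{e}vy--It\^{o} decomposition.

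Both algebraic ingredients have precedents. Detecting common eigenvalues by a resultant is classical. Benaych-Georges, Guionnet and Ma\"{\i}da \cite[Sec.~11.2]{BGM} use it to obtain a null set of perturbations of a fixed matrix. The triangular splitting is the device by which C\u{a}lug\u{a}reanu and Lam \cite{CL} write a nonzero matrix as an invertible matrix plus a nilpotent one; see also the introduction of \cite{DGG}. We prove what we need of both.

The note is arranged as follows. Section 2 fixes the notation and recalls some standard facts. Section 3 contains the proof, followed by remarks on the hypotheses. The stochastic differential equation for $\lambda$, which is the other subject of \cite{PARA}, is not considered.

\section{Preliminaries on Hermitian matrices and L\'{e}vy processes}

\subsection{Polynomials on Hermitian matrices}\label{poly}

Write $\mathbb{M}_{d}$ for the complex $d\times d$ matrices and $\mathbb{H}_{d}$ for the Hermitian ones. A real basis $H_{1},\ldots,H_{d^{2}}$ of $\mathbb{H}_{d}$ identifies it with $\mathbb{R}^{d^{2}}$, and ``almost every'' refers to Lebesgue measure on this space.

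\emph{A polynomial $P$ in the matrix entries which is nonzero at some point of $\mathbb{M}_{d}$ is nonzero at almost every point of $\mathbb{H}_{d}$.} Indeed, the $H_{k}$ span $\mathbb{M}_{d}=\mathbb{H}_{d}+\mathrm{i}\mathbb{H}_{d}$ over $\mathbb{C}$, so $P(\sum_{k}x_{k}H_{k})$ is a nonzero polynomial in the $x_{k}$. The real zeros of a nonzero polynomial form a null set, by Fubini's theorem and induction on the number of variables.

\subsection{Paths and increments}

We use only two properties of a L\'{e}vy process $X$. First, its paths are right continuous with left limits. Hence, for $\varepsilon>0$, a bounded time interval contains finitely many jumps of norm greater than $\varepsilon$. Second, $X(s)$ is independent of
\[
\mathcal{G}_{s}=\sigma\left(X(t)-X(s):t\geq s\right).
\]
The ordered eigenvalues of a Hermitian matrix depend continuously on it \cite[Cor.~III.2.6]{Bh97}, so $\lambda_{j}(t-)$ is the $j$th eigenvalue of $X(t-)$.

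\section{Simultaneous jumps of the eigenvalues}

We begin with an example showing that simple spectrum, rank one and noncommutativity together do not force every eigenvalue to move.

\begin{example}\label{ex}
Let $A=\mathrm{diag}(3,1,0)$ and $u=(0,1,1)^{\top}$. The matrix $A+uu^{\ast}$ does not commute with $A$, and its eigenvalues are $3$ and $(3\pm\sqrt{5})/2$. The largest eigenvalue stays in place while the other two change.
\end{example}

\subsection{A fixed jump}

For each given jump, such matrices $A$ are exceptional.

\begin{proposition}\label{fixed}
Let $Y\in\mathbb{H}_{d}$ be nonzero. Then $A$ and $A+Y$ have disjoint spectra for almost every $A\in\mathbb{H}_{d}$.
\end{proposition}

\begin{proof}
For $A\in\mathbb{M}_{d}$ with characteristic polynomial $\chi_{A}(z)=\det(z\mathrm{I}_{d}-A)=\prod_{j}(z-\alpha_{j})$, put
\begin{equation}
R(A,Y)=\det\chi_{A}(A+Y)=\prod_{j=1}^{d}\det(A+Y-\alpha_{j}\mathrm{I}_{d}).\label{R}
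\end{equation}
The first expression is a polynomial in the entries of $A$ and $Y$. The second vanishes exactly when $A$ and $A+Y$ share an eigenvalue. By Section \ref{poly}, it is enough to find one $N\in\mathbb{M}_{d}$ such that $N$ and $N+Y$ have disjoint spectra.

In a suitable basis, $Y$ has no zero on its diagonal. To see this, let $y_{1},\ldots,y_{r}$ be its nonzero eigenvalues with multiplicity, let $m=d-r+1$, and let $E_{m}$ be the $m\times m$ matrix of ones, whose eigenvalues are $m,0,\ldots,0$. The Hermitian matrix
\[
\mathrm{diag}(y_{1},\ldots,y_{r-1})\oplus\frac{y_{r}}{m}E_{m}
\]
has the same eigenvalues as $Y$, so it represents $Y$ in some orthonormal basis.

In that basis, let $-N$ be the strictly lower triangular part of $Y$. The only eigenvalue of $N$ is $0$. The matrix $N+Y$ is upper triangular with no zero on its diagonal, so $0$ is not one of its eigenvalues.
\end{proof}

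\subsection{All the jumps of the process}

Independence of the increments now gives the main result.

\begin{theorem}\label{main}
Let $\{X(t):t\geq0\}$ be an absolutely continuous $d\times d$ Hermitian L\'{e}vy process with eigenvalues $\lambda_{1}(t)\geq\cdots\geq\lambda_{d}(t)$. Almost surely, the following are equivalent for every $t>0$:
\begin{enumerate}
\item[(i)] $\Delta X(t)\neq0$;
\item[(ii)] $X(t)$ and $X(t-)$ have disjoint spectra;
\item[(iii)] $\Delta\lambda_{j}(t)\neq0$ for all $j$;
\item[(iv)] $\Delta\lambda_{j}(t)\neq0$ for some $j$.
\end{enumerate}
\end{theorem}

\begin{proof}
The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(iv)$\Rightarrow$(i) hold on every path, because $\lambda_{j}(t-)$ is the $j$th eigenvalue of $X(t-)$.

For (i)$\Rightarrow$(ii), fix rationals $s,\varepsilon>0$ and let
\[
\tau=\inf\{t>s:\Vert\Delta X(t)\Vert>\varepsilon\}.
\]
Jumps of norm greater than $\varepsilon$ do not accumulate. Hence the infimum is attained when it is finite, and every jump time of $X$ equals $\tau$ for some such pair $(s,\varepsilon)$. There are countably many pairs, so it suffices to prove (ii) at time $\tau$, almost surely on $\{\tau<\infty\}$.

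On this event put $B=X(\tau-)-X(s)$ and $Y=\Delta X(\tau)\neq0$, and elsewhere put $B=Y=0$. By (\ref{R}), property (ii) fails at $\tau$ exactly when $R(X(s)+B,Y)=0$. The triple $(\tau,B,Y)$ is $\mathcal{G}_{s}$-measurable, hence independent of $X(s)$. If $p_{s}$ is the density of $X(s)$, Fubini's theorem gives
\[
\mathbb{P}\left(\tau<\infty,\ R(X(s)+B,Y)=0\right)
=\mathbb{E}\left[1_{\{\tau<\infty\}}\int_{\mathbb{H}_{d}}1_{\{R(A,Y)=0\}}\,p_{s}(A-B)\,\mathrm{d}A\right].
\]
On $\{\tau<\infty\}$ the inner integral is zero by Proposition \ref{fixed}.
\end{proof}

\medskip
Theorem 12 of \cite{PARA} follows at once. At a rank one jump (i) holds, so $\Delta\lambda(t)\neq0$, and the equivalence of (iii) and (iv) says that the eigenvalues jump together. The implication (i)$\Rightarrow$(ii) also contains Proposition 10 of that paper.

\begin{remark}
(a) The noncommutativity assumed in \cite{PARA} holds automatically, almost surely, at every jump of rank less than $d$. If $X(t-)$ commuted with $X(t)$, it would preserve the nonzero subspace $\ker\Delta X(t)$ and have an eigenvector there. The corresponding eigenvalue would also belong to $X(t)$, contrary to (ii).

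(b) Stationarity was not used. Theorem \ref{main} holds for every $\mathbb{H}_{d}$-valued process with $X(0)=0$, independent increments, right continuous paths with left limits, and a density at each positive time.

(c) The theorem does not extend to all semimartingales with a density at each positive time, contrary to \cite[Remark 13(a)]{PARA}. Let $G,G^{\prime}$ be independent $3\times3$ GUE matrices. Choose measurably orthonormal eigenvectors $v_{1},v_{2},v_{3}$ of $G$, in decreasing order of their almost surely distinct eigenvalues. Put $w=v_{2}+v_{3}$ and
\[
X(t)=G+1_{\{t<1\}}\left((1-t)G^{\prime}-ww^{\ast}\right).
\]
This process has finite variation, and each $X(t)$ has a density (for $t<1$, condition on $G$). The jump $\Delta X(1)=ww^{\ast}$ has rank one and does not commute with $X(1)=G$, since $w$ is not an eigenvector of $G$. As $X(1-)\leq G$ and $X(1-)v_{1}=Gv_{1}$, the largest eigenvalue does not jump at time $1$. Another one does, because the trace jumps by $2$.
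\end{remark}

\begin{thebibliography}{9}

\bibitem{BGM} F. Benaych-Georges, A. Guionnet and M. Ma\"{\i}da (2012). Large deviations of the extreme eigenvalues of random deformations of matrices. \emph{Probab. Theory Related Fields} \textbf{154}, 703--751. Section numbers refer to arXiv:1009.0135.

\bibitem{Bh97} R. Bhatia (1997). \emph{Matrix Analysis}. Springer, New York.

\bibitem{CL} G. C\u{a}lug\u{a}reanu and T. Y. Lam (2016). Fine rings: a new class of simple rings. \emph{J. Algebra Appl.} \textbf{15}, 1650173.

\bibitem{DGG} P. Danchev, E. Garc\'{\i}a and M. G\'{o}mez Lozano (2023). Decompositions of matrices into a sum of invertible matrices and matrices of fixed nilpotence. \emph{Electron. J. Linear Algebra} \textbf{39}, 460--471.

\bibitem{Dy62} F. J. Dyson (1962). A Brownian-motion model for the eigenvalues of a random matrix. \emph{J. Math. Phys.} \textbf{3}, 1191--1198.

\bibitem{PPR} J.-L. P\'{e}rez, V. P\'{e}rez-Abreu and A. Rocha-Arteaga (2015). Hermitian functional representation of free L\'{e}vy processes. arXiv:1511.03362.

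\bibitem{PARA} V. P\'{e}rez-Abreu and A. Rocha-Arteaga (2015). On the process of the eigenvalues of a Hermitian L\'{e}vy process. arXiv:1505.05125.

\bibitem{RW} A. C. M. Ran and M. Wojtylak (2012). Eigenvalues of rank one perturbations of unstructured matrices. \emph{Linear Algebra Appl.} \textbf{437}, 589--600.

\end{thebibliography}

\end{document}
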